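# Infinite kernel learning attains the minimax rate of projection pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression with a kernel learned as a mixture over a continuously parametrized family. Equivalently, we fit a network of unrestricted width whose units are nonparametric functions, and we penalize the sum of their norms. Fast sparse rates are known for finitely many weakly dependent kernels, but the conditions behind them fail on a continuum. We prove that, given a Hilbert-valued certificate, the estimator has the rate of kernel ridge regression with the active kernels known, up to an additive parametric term. We then construct certificates for projection pursuit with linearly independent directions, however close. For sums of ridge functions with twice differentiable, saturating links, the Brownian kernel neural network has squared error $O(n^{-4/5}+d\log^3 n/n)$ at every width. The available guarantee for this model was of order $\min(\sqrt{d/n},n^{-1/6})$. With cubic smoothing splines and four derivatives, the first term becomes $n^{-8/9}$. Both bounds are minimax up to the logarithm in the second term.

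**Keywords:** certificates; infinite kernel learning; minimax rates; overparametrization; projection pursuit; smoothing splines.

## 1. Introduction

A kernel method can learn features if the kernel is fitted along with the predictor. A standard approach optimizes over all mixtures of a family of base kernels, which is a convex problem. When each base kernel looks at one projection of the input, the result is a network of infinite width with learned activation functions.

The set of mixtures is much richer than the family itself, and its worst-case rate approaches $n^{-1/2}$ as the dimension grows. We ask whether this price is paid when the regression function involves only a few base kernels. For a large class of projection pursuit models, we show that it is not.

### 1.1. Model and method

We observe
$$Y_i=f^\star(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $X_i$ are independent copies of a random variable $X$. The noise variables $\xi_i$ are i.i.d., centered and independent of the inputs. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb P_X)$.

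Let $\mathcal H$ be a separable Hilbert space with norm $|\cdot|$, and let $\Theta$ be a subset of the unit ball of $\mathbb R^d$. Each $\theta\in\Theta$ comes with a feature map $x\mapsto\phi(\theta,x)\in\mathcal H$. It defines a kernel and an operator from $\mathcal H$ to $L^2$:
$$k_\theta(x,x')=\langle\phi(\theta,x),\phi(\theta,x')\rangle,\qquad \Phi_\theta a(x)=\langle a,\phi(\theta,x)\rangle .$$
We also fix a finite-dimensional space $\mathcal N\subset L^2$ of unpenalized functions.

A *network* $\mathbf f$ consists of $\pi\in\mathcal N$ and any finite number of units $(\mu_l,\theta_l,e_l)$, with $\mu_l\ge0$, $\theta_l\in\Theta$ and $e_l$ a unit vector of $\mathcal H$. Its output and its penalty are
$$f=\pi+\sum_l\mu_l\,\Phi_{\theta_l}e_l,\qquad \Omega(\mathbf f)=\sum_l\mu_l .$$
We assume that $f^\star$ is the output of a network $\mathbf f^\star$ with unpenalized part $\pi^\star$ and $s$ units $(\mu_j^\star,\theta_j^\star,e_j^\star)$. For $\lambda>0$, the criterion to be minimized is
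$$J(\mathbf f)=\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\lambda\,\Omega(\mathbf f).\tag{1}$$
Since $\mu_l=\inf_{c_l>0}(\mu_l^2/c_l+c_l)/2$, this is kernel ridge regression with the kernel $\sum_lc_lk_{\theta_l}$, optimized over the weights $c_l$ and the parameters $\theta_l$.

We call a network *admissible* if
$$J(\mathbf f)\le J(\mathbf f^\star)+\lambda^2 .$$
For every $M\ge s$, a minimizer of (1) up to $\lambda^2$ among networks with at most $M$ units is admissible.

**Example 1.1 (Projection pursuit with smoothing splines).** Let $X\in\mathbb R^d$ with $d\ge2$, let $m\in\{1,2\}$, and take $\mathcal H=L^2(\mathbb R)$. For $a\in\mathcal H$ and a unit vector $\theta$, set
$$g_a(t)=\int_0^t(t-y)^{m-1}a(y)\,dy,\qquad \Phi_\theta a(x)=g_a(\theta\cdot x).$$
Thus $g_a^{(m)}=a$. Let $\mathcal N$ be the polynomials of degree less than $m$. Then (1) reads
$$\frac1n\sum_{i=1}^n\Big(Y_i-\pi(X_i)-\sum_lg_l(\theta_l\cdot X_i)\Big)^2+\lambda\sum_l\Big(\int_{\mathbb R}g_l^{(m)}(t)^2\,dt\Big)^{1/2}.\tag{2}$$
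For $m=1$ this is the Brownian kernel neural network of Follain and Bach (2024). For $m=2$ the units are cubic smoothing splines and the network has a linear skip connection.

### 1.2. Previous work

Learning over a continuum of kernels goes back to Argyriou, Micchelli and Pontil (2005) and Gehler and Nowozin (2008). The generalization bounds of Srebro and Ben-David (2006) and Ying and Campbell (2009) hold uniformly over a ball and decay no faster than $n^{-1/2}$.

For finitely many kernels much more is known. Bach (2008) proves selection consistency under source and irrepresentability conditions. Koltchinskii and Yuan (2010), Raskutti, Wainwright and Yu (2012) and Suzuki and Sugiyama (2013) obtain optimal sparse rates. These results require some weak dependence between the function spaces. Neighbouring kernels in a continuous family are almost identical, so such conditions degenerate as a grid of parameters is refined.

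Projection pursuit regression is due to Friedman and Stuetzle (1981). One-dimensional rates are classical for estimators that restrict the number of ridge functions, see Chen (1991). Bach (2017) shows that norm-constrained networks of unrestricted width adapt to low-dimensional structure, with bounds no faster than $n^{-1/2}$. For the model (2) with $m=1$, Follain and Bach (2024) bound the excess risk by $\min(\sqrt{d/n},n^{-1/6})$ up to logarithms. They consider Lipschitz losses and do not assume sparsity. To our knowledge, whether this estimator reaches the one-dimensional minimax rate was open even for a single ridge function.

Certificates are the standard tool for continuous dictionaries, see Candès and Fernandez-Granda (2013), Duval and Peyré (2015) and Poon, Keriven and Peyré (2023). Tang, Bhaskar and Recht (2015) obtain fast prediction rates by expanding each estimated atom around a true one and charging the remainder to the quadratic decay of a certificate. Vector-valued certificates appear in Golbabaee and Poon (2022). Butucea, Delmas, Dutfoy and Hardy (2022) extend the prediction argument to function-valued coefficients, for a smooth dictionary with a scalar parameter. We use this expansion technique. For ReLU networks, certificates are used by Akiyama and Suzuki (2021), Zhou and Ge (2024) and Del Grande, Brune and Carioni (2026).

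### 1.3. Contributions

Theorem 3.1 gives a fast rate for (1) under a capacity condition, regularity conditions and the existence of a certificate. The usual Taylor expansion does not apply here. In Example 1.1 it would require two derivatives of every fitted link, and it would create $d$ nonparametric components for each true ridge function.

We differentiate only along the true coefficients $e_j^\star$. The curvature of the unit sphere of $\mathcal H$ controls the remaining cross term. It follows that every small error $f-f^\star$ is, up to a constant, a convex combination of *equally small* errors that involve only $s+1$ parameters $\theta$. This is why the width plays no role and the dimension enters additively.

Proposition 4.2 constructs certificates for projection pursuit, with no threshold on the angles between directions. The interference between different ridge functions is placed on disjoint supports, which makes it a second-order effect. Corollary 3.4 and Proposition 3.5 give the resulting upper and lower bounds.

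### 1.4. Sparse targets vs. targets of bounded norm

These rates cannot follow from a bound on the penalty alone. Take $m=1$ and mix the kernels uniformly over the sphere. The result is a multiple of Lévy's kernel $(|x|+|x'|-|x-x'|)/2$, whose function space is locally the Sobolev space of order $(d+1)/2$.

A ball for the penalty therefore contains, in its closure, a $d$-dimensional Sobolev ball of that order. By the classical lower bound (Stone, 1982), no estimator beats $n^{-(d+1)/(2d+1)}$ on it. This exponent is at most $3/5$ for $d\ge2$ and tends to $1/2$. The exponent $4/5$ expresses adaptation to sparsity.

### 1.5. Organization of the paper and notation

Section 2 lists the assumptions and Section 3 states the results. Certificates are defined and built in Section 4. Section 5 proves the general theorem, and Section 6 contains the remaining proofs.

**Notation.** We write $|\cdot|$ for Euclidean norms and for the norm of $\mathcal H$, and $\Phi_\theta^\top$ for the adjoint of $\Phi_\theta$. We abbreviate $\Phi_j=\Phi_{\theta_j^\star}$. The sub-exponential norm is $\|\cdot\|_{\psi_1}$, and $\|h\|_{\psi_1}$ means $\|h(X)\|_{\psi_1}$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $d$, $\lambda$ or the width.

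## 2. Assumptions on the model

### 2.1. Regularity of the dictionary and of the target

Fix $K\ge1$ and $\alpha>1/2$.

**Assumption 2.1 (Dictionary).** There is a function $\Gamma$ with $\|\Gamma\|_{\psi_1}\le Kd$ such that the following hold for all $\theta,\theta'\in\Theta$.

(i) We have $\big\||\phi(\theta,X)|\big\|_{\psi_1}\le K$. The function $|\phi(\theta,\cdot)-\phi(\theta',\cdot)|$ has $\psi_1$ norm at most $K|\theta-\theta'|^{1/2}$ and is bounded pointwise by $|\theta-\theta'|^{1/2}\,\Gamma$.

(ii) The operator norm of $\Phi_\theta-\Phi_{\theta'}$ is at most $K|\theta-\theta'|$.

(iii) The $i$-th singular value of $\Phi_\theta$ is at most $Ki^{-\alpha}$.

(iv) We have $\dim\mathcal N\le d+1$, and $\|\pi\|_{\psi_1}\le K\|\pi\|$ for $\pi\in\mathcal N$.

Point (iii) is the usual capacity condition: the eigenvalues of $k_\theta$ are $O(i^{-2\alpha})$.

**Assumption 2.2 (Target).** We have $\mu_j^\star\le K$ for all $j$, and the following hold.

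(i) There are $\mathbb R^d$-valued functions $\Psi_j$ such that $\|v\cdot\Psi_j\|_{\psi_1}\le K|v|$ for all $v\in\mathbb R^d$ and, for all $\theta\in\Theta$,
$$\big\|\Phi_\theta e_j^\star-\Phi_je_j^\star-(\theta-\theta_j^\star)\cdot\Psi_j\big\|\le K|\theta-\theta_j^\star|^2 .$$

(ii) For all $\beta\in\mathbb R^s$ and $\pi\in\mathcal N$, we have $|\beta|\le K\|\pi+\sum_j\beta_j\Phi_je_j^\star\|$.

### 2.2. Links, directions and design in projection pursuit

In Example 1.1, the conditions above and the existence of a certificate follow from two concrete assumptions. Fix any $L\ge1$.

**Assumption 2.3 (Links and directions).** Up to an element of $\mathcal N$, we have $f^\star(x)=\sum_{j=1}^sg_j(w_j\cdot x)$ with unit vectors $w_j$, and the following hold.

(i) The function $g_j^{(m)}$ belongs to the Sobolev space $H^m(\mathbb R)$ and vanishes outside $[-L,L]$. In $L^2(\mathbb R)$, we have $1/L\le|g_j^{(m)}|\le L$ and $|g_j^{(2m)}|\le L$.

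(ii) The matrix $G=\big((w_i\cdot w_j)^m\big)_{i,j\le s}$ has least eigenvalue at least $1/L$.

We then set $\theta_j^\star=w_j$, $\mu_j^\star=|g_j^{(m)}|$ and $e_j^\star=g_j^{(m)}/\mu_j^\star$.

For $m=1$ the links are constant near $+\infty$ and near $-\infty$, like a smoothed step. For $m=2$ they are affine there, like a smoothed ReLU. Any linearly independent directions satisfy (ii) for some $L$. For $m=2$ it suffices that the matrices $w_jw_j^\top$ be linearly independent.

**Assumption 2.4 (Design).** Let $V$ be the span of $w_1,\dots,w_s$.

(i) For all orthonormal $v,v'$, the pair $(v\cdot X,v'\cdot X)$ has a density bounded by $y\mapsto Le^{-|y|^2/L}$.

(ii) There are a probability measure $\nu$ on $V^\perp$ and a positive nonincreasing function $\kappa$ such that $\mathbb P_X\ge\kappa(|v|)\,dv\otimes\nu$ on $V\times V^\perp$.

**Remark 2.5 (Gaussian inputs).** Let $X$ be centered Gaussian, with covariance spectrum in $[1/b,b]$. Then Assumption 2.4 holds with $L$ and $\kappa$ depending only on $b$ and $s$.

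Point (i) is clear. For (ii), condition on the component of $X$ in $V^\perp$. The component in $V$ is then Gaussian with covariance spectrum in $[1/b,b]$. Its conditional mean has squared norm at most $2bs$ with probability at least $1/2$. Take for $\nu$ the law of the component in $V^\perp$ given this event.

## 3. Main results

### 3.1. General bound on the prediction error

Set
$$\delta_n^2=n^{-\frac{4\alpha}{4\alpha+1}}+\frac{d\log^3n}{n}.$$
Given a network, let $j(l)$ be the index of a point $\theta_j^\star$ nearest to $\theta_l$, and let $\beta_j=\sum_{l:\,j(l)=j}\mu_l-\mu_j^\star$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, that $\|\xi_1\|_{\psi_1}\le K$, and that a certificate exists in the sense of Assumption 4.1. There are constants $C_0,C_1$, depending only on $K,s,\alpha$, with the following property. If $n\ge3$ and $C_0\delta_n\le\lambda\le1$, then with probability at least $1-3/n$ every admissible network satisfies*
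$$\|f-f^\star\|^2\le C_1\lambda^2\tag{3}$$
*and*
$$\sum_l\mu_l\Big(|\theta_l-\theta_{j(l)}^\star|^2+|e_l-e_{j(l)}^\star|^2\Big)+\sum_{j=1}^s\beta_j^2\le C_1\lambda .\tag{4}$$

**Remark 3.2 (On the width).** The event does not depend on the number of units. The bound (3) also holds for a minimizer over continuous mixtures $\pi+\int\Phi_\theta e\,\mu(d\theta,de)$, penalized by the mass of $\mu$. Indeed, sampling units from $\mu$ gives networks with the same penalty that converge to the mixture in $L^2$ and at the data points. These networks are eventually admissible.

**Remark 3.3 (Comparison to a known kernel).** For one known kernel, Assumption 4.1 reduces to the source condition that $f^\star$ lies in the range of the kernel's integral operator. The optimal rate under this condition is $n^{-4\alpha/(4\alpha+1)}$ (Caponnetto and De Vito, 2007). Optimizing over all mixtures adds only the term $d\log^3n/n$.

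### 3.2. Explicit bounds for projection pursuit

Replacing $(g_l,\theta_l)$ by $(g_l(-\,\cdot),-\theta_l)$ changes neither the output nor the penalty. We may therefore take
$$\Theta=\Big\{w:\ |w|=1,\ \min_j|w-w_j|\le\min_j|w+w_j|\Big\}.$$

**Corollary 3.4.** *In Example 1.1, suppose that Assumptions 2.3 and 2.4 hold and that $\|\xi_1\|_{\psi_1}\le L$. Then the conclusions of Theorem 3.1 hold with $\alpha=m$ and constants depending only on $s,L,\kappa$. In particular, if $\lambda=C_0\delta_n\le1$, then with probability at least $1-3/n$ every admissible network satisfies*
$$\|f-f^\star\|^2\le C\Big(n^{-\frac{4m}{4m+1}}+\frac{d\log^3n}{n}\Big).$$

By (4), the fitted directions and links also concentrate on the true ones. Neither term of the prediction bound can be improved, apart from the logarithm.

**Proposition 3.5.** *Let $X\sim N(0,I_d)$, $\xi_1\sim N(0,1)$, $s=1$ and $2\le d\le n$, and let $L$ exceed an absolute constant. For every estimator $\hat f$ there is a target satisfying Assumption 2.3 such that*
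$$\mathbb P\Big(\|\hat f-f^\star\|^2\ge c\big(n^{-\frac{4m}{4m+1}}+d/n\big)\Big)\ge c,$$
*where $c>0$ is an absolute constant.*

**Remark 3.6 (On the scope).** The constants in Corollary 3.4 are free of the dimension, but our construction lets them grow quickly with $s$ and $L$. We make no claim for links with fewer than $2m$ derivatives. The results describe near-minimizers of (2) and do not bound the time needed to find one.

## 4. Certificates

### 4.1. Assumption on the certificate

Let $\tau(\theta)=\min_j|\theta-\theta_j^\star|$.

**Assumption 4.1 (Certificate).** There is $P\in L^2$, orthogonal to $\mathcal N$ and with $\|P\|\le K$, such that:

(i) $\Phi_j^\top P=e_j^\star$ for $j=1,\dots,s$;

(ii) $|\Phi_\theta^\top P|^2\le1-\tau(\theta)^2/K$ for all $\theta\in\Theta$.

This condition involves only the law of $X$ and the target. No certificate is needed on the sample.

### 4.2. Construction of the certificate

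In Example 1.1, we extend $\tau$ to the whole sphere as the distance to $\{\pm w_1,\dots,\pm w_s\}$.

**Proposition 4.2.** *Under Assumptions 2.3 and 2.4, there are $P_1,\dots,P_s\in L^2$, orthogonal to $\mathcal N$ and with norms bounded in terms of $s,L,\kappa$, such that*
$$\Phi_{w_i}^\top P_j=\mathbf 1_{\{i=j\}}\,e_j^\star .\tag{5}$$
*Moreover, $P=\sum_jP_j$ satisfies $|\Phi_w^\top P|^2\le1-\tau(w)^2/12$ for every unit vector $w\in\mathbb R^d$.*

*Proof.* We first work inside $V$. We shall choose a small $\tau_0$ and then a large $R$, both depending only on $s$ and $L$. In Steps 1 to 3, the constants $c,C$ depend on $s$ and $L$, but not on $\tau_0$ or $R$.

**Step 1: interpolation.** Define homogeneous polynomials of degree $m$ by
$$Q_j(w)=\sum_i(G^{-1})_{ji}\,(w_i\cdot w)^m .$$
They satisfy $Q_j(w_i)=\mathbf 1_{\{i=j\}}$. Let $V_j=V\cap w_j^\perp$, let $\Pi_j$ be the orthogonal projection onto $V_j$, and set
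$$b_j=w_j+2\,\Pi_j\nabla Q_j(w_j).$$
Then $w_j\cdot b_j=1$ and $|b_j|\le C$. For a unit vector $w\in V$ we have $(w-w_j)\cdot w_j=-|w-w_j|^2/2$. A first-order expansion at $w_j$ therefore gives
$$|Q_j(w)^2-w\cdot b_j|\le C|w-w_j|^2 .\tag{6}$$

For $i\ne j$, Assumption 2.3(ii) yields $|\Pi_jw_i|^2\ge1-|w_i\cdot w_j|^m\ge1/L$. With positive probability, a standard Gaussian vector in $V_j$ thus has norm at most $C$ and scalar product at least $c$ in absolute value with each $w_i$, $i\neq j$. Rescaling gives $z_j\in V_j$ with $|z_j|\le C$ and $|w_i\cdot z_j|\ge1+\sqrt s$ for all $i\ne j$.

Fix a smooth probability density $p$ supported in $[-1,1]$. Let $Z_j=z_j+\zeta_j$, where the coordinates of $\zeta_j$ in an orthonormal basis of $V_j$ are independent with density $p$. Then
$$|Z_j|\le C,\qquad w_j\cdot Z_j=0,\qquad |w_i\cdot Z_j|\ge1\quad(i\ne j).\tag{7}$$
If $s=1$, we simply have $Z_1=0$.

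For $F\in H^m_{\rm loc}(V)$, set
$$\Lambda_j(F)=\int_{\mathbb R}e_j^\star(t)\,\mathbb E\big[(Q_j(\nabla)F)(tb_j+RZ_j)\big]\,dt .$$
The map $(t,z)\mapsto tb_j+Rz$ is a linear isomorphism from $\mathbb R\times V_j$ to $V$. It sends the signed measure $e_j^\star(t)dt\otimes\mathbb P_{Z_j}$ to a compactly supported density in $H^m(V)$. Integrating by parts, we get
$$\Lambda_j(F)=\int_VF\rho_j,$$
where the $L^2(V)$ norm and the support radius of $\rho_j$ are bounded in terms of $s,L,R$. The functional $\Lambda_j$ vanishes on polynomials of degree less than $m$.

Let $w\in V$ be a unit vector and let $g^{(m)}\in L^2(\mathbb R)$. The operator $Q_j(\nabla)$ maps $v\mapsto g(w\cdot v)$ to $v\mapsto Q_j(w)g^{(m)}(w\cdot v)$. Hence
$$\Lambda_j\big(v\mapsto g(w\cdot v)\big)=\langle\eta_j(w),g^{(m)}\rangle,\qquad\eta_j(w)=Q_j(w)\,\chi_{j,w},$$
where $\chi_{j,w}$ is the density of the image of $e_j^\star(t)dt\otimes\mathbb P_{Z_j}$ under
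$$(t,z)\mapsto t\,w\cdot b_j+R\,w\cdot z .$$
In particular, $\eta_j(w_i)=\mathbf 1_{\{i=j\}}e_j^\star$.

Put $\eta=\sum_j\eta_j$. Reflecting $g$ shows that $|\eta(-w)|=|\eta(w)|$. We claim that
$$|\eta(w)|^2\le1-\tau(w)^2/4\qquad\text{for all unit vectors }w\in V.\tag{8}$$
This is immediate for $s=1$, so we assume $s\ge2$ in Steps 2 and 3.

**Step 2: bounds on one term.** Some coordinate $y$ of $\Pi_jw$ satisfies $|y|\ge|\Pi_jw|/\sqrt s$. If $y\neq0$, then $\chi_{j,w}$ is the convolution of the density $p$, dilated by $Ry$, with a signed measure of total variation at most $\int|e_j^\star(t)|\,dt\le\sqrt{2L}$. Young's inequality gives
$$|\eta_j(w)|\le C\,|Q_j(w)|\,\big(R\,|\Pi_jw|\big)^{-1/2}.\tag{9}$$

Now let $\tau=|w-w_j|\le\tau_0$, with $\tau_0$ small enough that $w\cdot b_j\in[1/2,2]$. Then $|y|\ge c\tau$. By Plancherel's identity,
$$|\chi_{j,w}|^2\le\frac1{w\cdot b_j}\int|\widehat{e_j^\star}(\omega)|^2\,\Big|\hat p\Big(\frac{Ry\omega}{w\cdot b_j}\Big)\Big|^2\frac{d\omega}{2\pi}.$$
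We have $|\hat p(u)|^2\le1-c\min(1,u^2)$ for all $u$. Since $|\widehat{e_j^\star}(\omega)|^2\le2L$, the probability measure $|\widehat{e_j^\star}(\omega)|^2d\omega/2\pi$ gives mass at least $1-2/\pi$ to $\{|\omega|\ge1/L\}$. Together with (6), this yields
$$|\eta_j(w)|^2\le1+C\tau^2-c\min(1,R^2\tau^2).$$
If $R\ge1/\tau_0$, the minimum is at least $\tau^2/\tau_0^2$. For $\tau_0$ small enough, we obtain
$$|\eta_j(w)|^2\le1-2\tau^2 .\tag{10}$$

**Step 3: interference.** Keep $\tau=|w-w_j|\le\tau_0$. By (7), the function $\eta_j(w)$ is supported in $\{|t|\le C+CR\tau\}$. For $i\ne j$, the function $\eta_i(w)$ is supported in $\{|t|\ge R(1-C\tau)-C\}$. These two sets are disjoint when $\tau_0$ is small and $R$ is large.

For $i\ne j$ and small $\tau_0$, we also have $|Q_i(w)|\le C\tau$ and $|\Pi_iw|\ge c$. By (9) and (10), for $R$ large,
$$|\eta(w)|^2=|\eta_j(w)|^2+\Big|\sum_{i\ne j}\eta_i(w)\Big|^2\le1-2\tau^2+\frac{C\tau^2}R\le1-\tau^2 .$$
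The same bound holds near $-w_j$.

If $\tau(w)\ge\tau_0$, then $|\Pi_jw|\ge\tau_0/\sqrt2$ for every $j$. In that case (9) gives $|\eta(w)|\le C(R\tau_0)^{-1/2}\le1/2$ for $R$ large. Since $\tau(w)^2\le2$, the claim (8) follows.

**Step 4: from $V$ to $\mathbb R^d$.** Let $R_0$ bound the support radii of the $\rho_j$. By Assumption 2.4(ii) and the Cauchy–Schwarz inequality, the functional
$$F\mapsto\int_{V^\perp}\int_VF(v+x)\rho_j(v)\,dv\,\nu(dx)$$
has norm at most $\kappa(R_0)^{-1/2}\|\rho_j\|_{L^2(V)}$ on $L^2(\mathbb P_X)$. Let $P_j$ represent it. By Step 1, $P_j$ is orthogonal to $\mathcal N$ and satisfies (5).

Write a unit vector of $\mathbb R^d$ as $w=r\bar w+w_\perp$, with $r\in[0,1]$, $\bar w$ a unit vector of $V$, and $w_\perp\in V^\perp$. For each $x\in V^\perp$, the $m$-th derivative of $t\mapsto g_a(rt+w_\perp\cdot x)$ has norm $r^{m-1/2}|a|$. Applying (8) and integrating over $x$, we get
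$$|\Phi_w^\top P|^2\le r\,\big(1-\tau(\bar w)^2/4\big).$$
Thus $1-|\Phi_w^\top P|^2\ge\max\big(1-r,\tau(\bar w)^2/4\big)$. Finally, $|w-\bar w|^2=2(1-r)$, so that
$$\tau(w)^2\le2\tau(\bar w)^2+4(1-r)\le12\big(1-|\Phi_w^\top P|^2\big).\qquad\square$$

**Remark 4.3 (On the directions).** The invertibility of $G$ cannot be dropped from Proposition 4.2. Test the identity $\Phi_j^\top P=e_j^\star$ against $\mathbf 1_{[-T,T]}$ and let $T\to\infty$. This gives $\mathbb E[P(X)(w_j\cdot X)^m]=m!\int e_j^\star$. A relation $\sum_jc_j(w_j\cdot x)^m\equiv0$ then forces $\sum_jc_j\int e_j^\star=0$, which fails for generic links. This is one of the Helgason–Ludwig moment conditions for the Radon transform.

## 5. Proof of Theorem 3.1

In this section, constants depend only on $K,s,\alpha$. The constant $C_0\ge1$ is chosen last. The condition $\delta_n\le\lambda\le1$ implies $d\le n$ and $\lambda\ge1/n$. The classes below depend continuously on parameters in separable spaces, so their suprema can be taken over countable subsets.

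### 5.1. The gap of a network

For $\theta\in\Theta$ and a unit vector $e\in\mathcal H$, define
$$\Delta(\theta,e)=1-\langle\Phi_\theta^\top P,e\rangle=\tfrac12|e-\Phi_\theta^\top P|^2+\tfrac12\big(1-|\Phi_\theta^\top P|^2\big)\in[0,2].$$
Let $\theta_j^\star$ be nearest to $\theta$. Assumption 4.1(ii) gives $|\theta-\theta_j^\star|^2\le2K\Delta(\theta,e)$. Assumptions 2.1(ii) and 4.1(i) give $|\Phi_\theta^\top P-e_j^\star|\le K^2|\theta-\theta_j^\star|$. Therefore
$$|\theta-\theta_j^\star|^2+|e-e_j^\star|^2\le C\Delta(\theta,e).\tag{11}$$

For a network, write $h=f-f^\star$, $\Delta_l=\Delta(\theta_l,e_l)$ and $D=\sum_l\mu_l\Delta_l$. The quantity $D$ is a Bregman distance, as in Burger and Osher (2004). We have $D=\Omega(\mathbf f)-\langle P,f\rangle$, and $D$ vanishes for $\mathbf f^\star$. Hence
$$\Omega(\mathbf f)-\Omega(\mathbf f^\star)=D+\langle P,h\rangle .\tag{12}$$

Set $A=K+2$. We call a network *local* if
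$$\|h\|^2+\lambda D\le A^2\lambda^2,$$
and we let $\mathcal F$ be the set of errors $h$ of local networks. By (12), a local network satisfies
$$\|h\|\le C\lambda,\qquad D\le C\lambda,\qquad\Omega(\mathbf f)\le C.\tag{13}$$

**Lemma 5.1.** *A local network satisfies (3) and (4). It also satisfies $\|\pi-\pi^\star\|\le C\lambda^{1/2}$ and $\mathbb E\,h(X)^8\le C\lambda^2$.*

*Proof.* Write $h=h_0+h_1$, where
$$h_0=\pi-\pi^\star+\sum_j\beta_j\Phi_je_j^\star,\qquad h_1=\sum_l\mu_l\big(\Phi_{\theta_l}e_l-\Phi_{j(l)}e_{j(l)}^\star\big).$$
By Assumption 2.1(i)–(ii), (11), (13) and Hölder's inequality,
$$\|h_1\|\le C\sum_l\mu_l\Delta_l^{1/2}\le C\lambda^{1/2},\qquad\|h_1\|_{\psi_1}\le C\sum_l\mu_l\Delta_l^{1/4}\le C\lambda^{1/4}.$$
Thus $\|h_0\|\le C\lambda^{1/2}$. Assumption 2.2(ii) gives $|\beta|\le C\lambda^{1/2}$, and then $\|\pi-\pi^\star\|\le C\lambda^{1/2}$.

By Assumption 2.1(i) and (iv), $\|h_0\|_{\psi_1}\le C\lambda^{1/2}$. So $\|h\|_{\psi_1}\le C\lambda^{1/4}$, which gives the bound on the eighth moment. Finally, (3) and (4) follow from (11), (13) and the bound on $\beta$. $\square$

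It remains to show that, with high probability, every admissible network is local.

### 5.2. Reduction to small networks

For $\theta\in\Theta$ and $u=(u_0,\dots,u_s)\in\mathcal H^{s+1}$, set
$$B_\theta u=\Phi_\theta u_0+\sum_{j=1}^s\Phi_ju_j .$$
Let $\gamma=(\theta,\pi,b,b',v_1,\dots,v_s)$ range over $\theta\in\Theta$, $\pi\in\mathcal N$ with $\|\pi\|\le1$, $b,b'\in[-1,1]^s$, and $v_j\in\mathbb R^d$ with $|v_j|\le1$. Define
$$\ell_\gamma=\pi+\sum_{j=1}^s\big(b_j\Phi_je_j^\star+b_j'\Phi_\theta e_j^\star+v_j\cdot\Psi_j\big)$$
and
$$\mathcal E=\big\{\ell_\gamma+B_\theta u:\ |u|^2\le\lambda,\ \|\ell_\gamma+B_\theta u\|\le\lambda\big\}.$$
An element of $\mathcal E$ involves only one parameter $\theta$ besides the true ones.

**Lemma 5.2.** *Every $h\in\mathcal F$ is a finite linear combination of elements of $\mathcal E$, with nonnegative coefficients whose sum is at most $C$.*

*Proof.* Consider a unit $l$ of a local network, and let $j=j(l)$. Define
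$$U_l=\Big[\Phi_{\theta_l}e_j^\star-\Phi_je_j^\star-(\theta_l-\theta_j^\star)\cdot\Psi_j\Big]+(\Phi_{\theta_l}-\Phi_j)(e_l-e_j^\star).$$
Assumptions 2.2(i) and 2.1(ii), followed by (11), give
$$\|U_l\|\le K|\theta_l-\theta_j^\star|^2+K|\theta_l-\theta_j^\star|\,|e_l-e_j^\star|\le C\Delta_l .$$
Put $t_l=1+\Delta_l/\lambda$. Then $\|U_l\|/t_l\le C\lambda$ and $|e_l-e_j^\star|^2/t_l^2\le C\lambda$. Hence $U_l/(Ct_l)\in\mathcal E$ for a large enough $C$. By (13),
$$\sum_l\mu_lt_l=\Omega(\mathbf f)+D/\lambda\le C .$$
So $\sum_l\mu_lU_l$ has the required form.

The rest of $h$ is
$$h-\sum_l\mu_lU_l=\pi-\pi^\star+\sum_j\big(\beta_j\Phi_je_j^\star+v_j\cdot\Psi_j+\Phi_ju_j\big),$$
where
$$v_j=\sum_{l:\,j(l)=j}\mu_l(\theta_l-\theta_j^\star),\qquad u_j=\sum_{l:\,j(l)=j}\mu_l(e_l-e_j^\star).$$
Its norm is at most $\|h\|+CD\le C\lambda$. By the Cauchy–Schwarz inequality and (11), $|v_j|^2+|u_j|^2\le C\,\Omega(\mathbf f)D\le C\lambda$. Lemma 5.1 bounds $\beta$ and $\pi-\pi^\star$. This function therefore belongs to $C\mathcal E$. $\square$

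### 5.3. The empirical process

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, and let $q=d\log n$. For a deterministic $z\in\mathbb R^n$, set $S_z(h)=\sum_i\varepsilon_iz_ih(X_i)$.

**Lemma 5.3.** *We have*
$$\Big\|\sup_{h\in\mathcal F}|S_z(h)|\Big\|_q\le C|z|\big(\lambda^{1-\frac1{4\alpha}}+\lambda\sqrt q\big)+C|z|_\infty\,q\log n .$$

*Proof.* By Lemma 5.2 and linearity, it suffices to treat $\mathcal E$ in place of $\mathcal F$.

We use Theorem 4 of Adamczak (2008). Consider $W=\sup_g|\sum_ig(\zeta_i)|$, where the $\zeta_i$ are independent, the class is countable and the summands are centered. Let $\sigma^2=\sup_g\sum_i\mathbb E\,g(\zeta_i)^2$ and $b=\|\max_i\sup_g|g(\zeta_i)|\|_{\psi_1}$. Then, for an absolute constant $C$ and all $t\ge0$,
$$\mathbb P(W\ge2\,\mathbb EW+t)\le e^{-t^2/(4\sigma^2)}+3e^{-t/(Cb)} .$$
A maximum of $n$ variables increases the $\psi_1$ norm by a factor at most $C\log n$. Integrating the tail, we obtain for a class $\mathcal G$ with envelope $F$:
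$$\Big\|\sup_{\mathcal G}|S_z|\Big\|_q\le C\Big(\mathbb E\sup_{\mathcal G}|S_z|+|z|\sqrt q\,\sup_{g\in\mathcal G}\|g\|+|z|_\infty\|F\|_{\psi_1}\,q\log n\Big).\tag{14}$$

*Discretization.* Represent $\pi$ in an orthonormal basis of $\mathcal N$. The parameter $\gamma$ then ranges over a subset of a ball of radius $C$ in dimension at most $Cd$. This subset has an $n^{-4}$-net of cardinality at most $e^{Cq}$.

Replace $\gamma$ by a nearest point of the net, keeping $u$ fixed. This changes $\ell_\gamma+B_\theta u$ pointwise by at most $n^{-2}\Gamma'$, for a fixed function $\Gamma'$ with $\|\Gamma'\|_{\psi_1}\le Cd$. One may take for $\Gamma'$ a constant multiple of the sum of $\Gamma$, the functions $|\phi(\theta_j^\star,\cdot)|$, and the absolute values of the basis functions of $\mathcal N$ and of the coordinates of the $\Psi_j$.

Since $d\le n$, the change has $L^2$ norm at most $C/n\le C\lambda$. Its contribution to the supremum is at most $n^{-2}|z|_\infty\sum_i\Gamma'(X_i)$, whose $L^q$ norm is at most $C|z|_\infty q$.

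*One point of the net.* Fix $\gamma$ in the net and consider
$$\mathcal G_\gamma=\{\ell_\gamma+B_\theta u:\ |u|^2\le\lambda,\ \|\ell_\gamma+B_\theta u\|\le C\lambda\}.$$
Its envelope has $\psi_1$ norm at most $C$. If it is not empty, fix $g_0\in\mathcal G_\gamma$. Then $\mathbb E|S_z(g_0)|\le C\lambda|z|$. Any other element differs from $g_0$ by some $B_\theta u$ with $|u|^2\le4\lambda$ and $\|B_\theta u\|\le C\lambda$.

We bound these differences by the ellipsoid computation of Mendelson (2002). The operator $B_\theta$ is a sum of $s+1$ operators satisfying Assumption 2.1(iii), so its singular values obey $\sigma_k\le Ck^{-\alpha}$. The coordinates $u^{(k)}$ of $u$ along the right singular vectors satisfy
$$\sum_k\big(u^{(k)}\big)^2\max\big(\lambda^{-1},\sigma_k^2\lambda^{-2}\big)\le C .$$
The null space of $B_\theta$ almost surely contributes nothing. By the Cauchy–Schwarz and Jensen inequalities,
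$$\mathbb E\sup_u|S_z(B_\theta u)|\le C|z|\Big(\sum_k\min(\lambda\sigma_k^2,\lambda^2)\Big)^{1/2}\le C|z|\,\lambda^{1-\frac1{4\alpha}} .$$
For the last inequality, split the sum at $k=\lambda^{-1/(2\alpha)}$.

By (14), each $\mathcal G_\gamma$ satisfies the bound of the lemma. Taking the maximum over the net multiplies the $L^q$ norm by at most $(e^{Cq})^{1/q}=e^C$. $\square$

### 5.4. Conclusion

By Lemma 5.1, there is a constant $T$ such that, for all $h\in\mathcal F$,
$$\|h\|^2-\mathbb E\min\big(h(X)^2,T^2\big)\le T^{-6}\,\mathbb E\,h(X)^8\le\lambda^2 .\tag{15}$$
Define
$$W_1=\sup_{h\in\mathcal F}\Big|\frac1n\sum_i\min\big(h(X_i)^2,T^2\big)-\mathbb E\min\big(h(X)^2,T^2\big)\Big|,\qquad W_2=\sup_{h\in\mathcal F}\Big|\frac2n\sum_i\xi_ih(X_i)\Big| .$$

The map $y\mapsto\min(y^2,T^2)$ is $2T$-Lipschitz and vanishes at $0$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12),
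$$\|W_1\|_q\le\frac Cn\Big\|\sup_{\mathcal F}|S_z|\Big\|_q\qquad\text{with }z=(1,\dots,1).$$

For $W_2$, note that with probability at least $1-1/n$ the noise vector satisfies
$$|\xi|\le C\sqrt n,\qquad|\xi|_\infty\le C\log n,\qquad\Big|\sum_i\xi_i\Big|\le C\sqrt{n\log n}.$$
These follow from Chebyshev's inequality, a union bound and Bernstein's inequality, respectively. Condition on such a vector and write $h(X_i)=(h(X_i)-\mathbb Eh(X))+\mathbb Eh(X)$. The means contribute at most $C\lambda\sqrt{\log n/n}$ to $W_2$. By symmetrization, the centered part has conditional $L^q$ norm at most $Cn^{-1}\|\sup_{\mathcal F}|S_\xi|\|_q$.

A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}\le1/n$. By Lemma 5.3, with probability at least $1-3/n$,
$$W_1+W_2\le C\Big(\frac{\lambda^{1-\frac1{4\alpha}}}{\sqrt n}+\lambda\sqrt{\frac{d\log n}n}+\frac{d\log^3n}n\Big)\le\frac C{C_0}\lambda^2 .$$
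We choose $C_0$ so that the right-hand side is at most $\lambda^2$, and we work on this event.

Consider a network with $\|h\|^2+\lambda D=A^2\lambda^2$. By (12) and (15),
$$
\begin{aligned}
J(\mathbf f)-J(\mathbf f^\star)&=\frac1n\sum_ih(X_i)^2-\frac2n\sum_i\xi_ih(X_i)+\lambda D+\lambda\langle P,h\rangle\\
&\ge\|h\|^2+\lambda D-2\lambda^2-K\lambda\|h\|\\
&\ge(A^2-KA-2)\lambda^2>\lambda^2 .
\end{aligned}
$$
Such a network is not admissible.

We finish with the usual convexity argument (see Bühlmann and van de Geer, 2011, Chapter 6). Suppose that an admissible network $\mathbf f$ is not local. For $t\in[0,1]$, form $t\mathbf f+(1-t)\mathbf f^\star$ by rescaling the two networks and joining their units. Its error is $th$ and its gap is $tD$. The criterion is convex in $t$, so this network is admissible.

By continuity, some $t\in(0,1)$ satisfies $t^2\|h\|^2+\lambda tD=A^2\lambda^2$, which is a contradiction. Every admissible network is therefore local, and Lemma 5.1 gives (3) and (4). $\square$

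## 6. Proofs for projection pursuit

### 6.1. Proof of Corollary 3.4

Proposition 4.2 gives Assumption 4.1. It also gives Assumption 2.2(ii), because (5) implies $\langle P_j,\pi+\sum_i\beta_i\Phi_ie_i^\star\rangle=\beta_j$. We check the other conditions.

By Assumption 2.4(i), each $v\cdot X$ is sub-Gaussian with norm at most $C|v|$. Integrating out one coordinate of a two-dimensional marginal also gives, for $1/2\le|w|\le1$, $|v|\le1$ and $F\ge0$,
$$\mathbb E\big[F(w\cdot X)\big(1+(v\cdot X)^4\big)\big]\le C\int F(t)\,e^{-t^2/(2L)}\,dt .\tag{16}$$

*Assumption 2.1(i).* For $|a|\le1$ and $m\in\{1,2\}$, the Cauchy–Schwarz inequality yields
$$|g_a(t)|\le|t|^{m-1/2},\qquad|g_a(t)-g_a(t')|\le|t-t'|^{1/2}(|t|+|t'|)^{m-1}.$$
These expressions have degree at most $3/2$ in sub-Gaussian variables, which gives both $\psi_1$ bounds. We may take $\Gamma(x)=2(1+|x|^2)$.

*Assumption 2.1(ii).* Suppose $|\theta-\theta'|\le1$, and let $\theta_r=\theta'+r(\theta-\theta')$. Then $1/2\le|\theta_r|\le1$ for $r\in[0,1]$, and (16) gives
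$$\|(\Phi_\theta-\Phi_{\theta'})a\|^2\le\int_0^1\mathbb E\Big[g_a'(\theta_r\cdot X)^2\big((\theta-\theta')\cdot X\big)^2\Big]dr\le C|\theta-\theta'|^2|a|^2 .$$
Here we used $g_a'=a$ if $m=1$, and $|g_a'(t)|\le|t|^{1/2}|a|$ if $m=2$. When $|\theta-\theta'|>1$, the bound follows from (i).

*Assumption 2.1(iii).* Let $N\ge1$. For each integer $k$ with $|k|\le\sqrt N$, cut $[k,k+1]$ into $\lceil N/(1+k^2)\rceil$ equal cells. There are at most $CN$ cells.

Consider those $a$ for which $g_a,\dots,g_a^{(m-1)}$ vanish at the left endpoint of every cell. They form a subspace of codimension at most $CN$. For such $a$ and each cell $I$, we have $\int_Ig_a^2\le|I|^{2m}\int_Ia^2$. The Gaussian weight in (16) absorbs the factors $(1+k^2)^{2m}$, so
$$\|\Phi_\theta a\|^2\le CN^{-2m}|a|^2+C|a|^2\int_{|t|\ge\sqrt N-1}|t|^{2m-1}e^{-t^2/(2L)}\,dt\le CN^{-2m}|a|^2 .$$
The min–max principle gives (iii) with $\alpha=m$.

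*Assumption 2.1(iv).* This is clear for $m=1$. For $\pi(x)=\pi_0+v\cdot x$, the bounded marginal densities give $\operatorname{Var}(v\cdot X)\ge c|v|^2$. Hence $\|\pi\|_{\psi_1}\le C(|\pi_0|+|v|)\le C\|\pi\|$.

*Assumption 2.2(i).* Let $g=g_{e_j^\star}$. For both values of $m$, the bound on $e_j^\star$ in $H^m(\mathbb R)$ gives $\int(g'')^2\le C$ and $|g'(t)|\le C(1+|t|)$. The function $\Psi_j(x)=g'(w_j\cdot x)\,x$ therefore satisfies the $\psi_1$ bound.

Suppose $|\theta-w_j|\le1$, and let $\theta_r=w_j+r(\theta-w_j)$. By Taylor's formula and (16), the squared norm of the remainder is at most
$$\int_0^1\mathbb E\Big[g''(\theta_r\cdot X)^2\big((\theta-w_j)\cdot X\big)^4\Big]dr\le C|\theta-w_j|^4 .$$
When $|\theta-w_j|>1$, each of the three terms in the remainder has norm at most $C$.

All the hypotheses of Theorem 3.1 hold, with $K$ depending only on $s,L,\kappa$. $\square$

### 6.2. Proof of Proposition 3.5

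Let $d_H$ denote the Hamming distance. Suppose that targets $(f_\omega)_{\omega\in\{\pm1\}^N}$ satisfy
$$c\,d_H(\omega,\omega')/n\le\|f_\omega-f_{\omega'}\|^2\le C\,d_H(\omega,\omega')/n .\tag{17}$$
The sample laws of neighbouring vertices have Kullback–Leibler divergence at most $C$. Let $f_{\hat\omega}$ be a member of the family nearest to $\hat f$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), $\mathbb E_\omega d_H(\hat\omega,\omega)\ge cN$ for some $\omega$.

Since $d_H\le N$, we have $d_H(\hat\omega,\omega)\ge cN$ with probability at least $c$. On that event,
$$\|\hat f-f_\omega\|^2\ge\tfrac14\|f_{\hat\omega}-f_\omega\|^2\ge cN/n .$$
It remains to exhibit two such families. Fix a nonzero smooth function $g$ supported in $[0,1]$.

First take $N=\lceil n^{1/(4m+1)}\rceil$ and
$$f_\omega(x)=g(x_1+1)+N^{-2m}\sum_{k=1}^N\omega_k\,g(Nx_1-k+1).$$
These targets satisfy Assumption 2.3 for an absolute constant $L$. The bumps do not overlap, and each has squared norm of order $N^{-4m-1}$. This gives (17).

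Next take $N=d-1$ and $f_\omega(x)=g(w_\omega\cdot x)$, where
$$w_\omega=\Big(\sqrt{1-\tfrac{d-1}{2n}},\ \frac{\omega}{\sqrt{2n}}\Big).$$
Then $r=w_\omega\cdot w_{\omega'}=1-d_H(\omega,\omega')/n$ lies in $[0,1]$. Let $(c_k)$ be the coefficients of $g$ in the orthonormal Hermite basis. We have
$$\|f_\omega-f_{\omega'}\|^2=2\sum_{k\ge1}c_k^2(1-r^k).$$
Now $1-r\le1-r^k\le k(1-r)$. Also $\sum_{k\ge1}c_k^2>0$ because $g$ is not constant, and $\sum_kkc_k^2<\infty$ because $g'$ is bounded. So (17) holds again.

The two families give the lower bounds $c\,n^{-4m/(4m+1)}$ and $c\,d/n$. Taking the larger one proves the proposition. $\square$
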